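# SHARP RATES AND THE LIMITS OF PARAMETER SELECTION FOR MANN'S FIXED POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex set in a Hilbert space. Xu proved that Mann's algorithm $x_{n+1}=x_n-\alpha_n(x_n-Tx_n)$ converges weakly when $\alpha_n\in[0,1]$ is selected by either of two potential optimization rules. We find the asymptotic worst-case residual of both rules, with the sharp constant, and show that the second rule is asymptotically optimal among all selections of real parameters. For each $T$, these rules converge strongly from all initial points if and only if the constant parameter $1/2$ does. Finally, in every infinite-dimensional Hilbert space we construct a firmly nonexpansive $T$ whose unique fixed point cannot be approached in norm from any other initial point, even with parameters of arbitrary size and sign.

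*Key words and phrases:* Nonexpansive mapping, Mann's algorithm, potential optimization, convergence rate, strong convergence, variational inequality.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:K\to H$. The variational inequality problem (VIP) asks for $x^*\in K$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\qquad x\in K. \tag{1.1}$$
Its solutions are the fixed points of $T=P_K(I-\lambda f)$, where $\lambda>0$ and $P_K$ is the projection onto $K$. When $T$ is nonexpansive, they can be sought by Mann's algorithm
$$x_{n+1}=x_n-\alpha_nv_n,\qquad v_n=x_n-Tx_n. \tag{1.2}$$

Xu [19] posed the problem of selecting $\{\alpha_n\}$ for optimal convergence. His main theorem [19, Theorem 3.3] gives weak convergence for two rules that minimize potentials of Magnanti and Perakis [14]. He left open whether these rules improve the convergence of $\{x_n\}$ in infinite dimensions. Both rules satisfy, for some $\beta>0$ and $c\in(0,1)$, the descent condition
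$$\|v_{n+1}\|^2\le\big[1-\beta(\alpha_n-c)^2\big]\|v_n\|^2,\qquad n\ge0. \tag{D}$$

We strengthen Xu's theorem and determine how far it can go.

1. Condition (D) gives weak convergence for arbitrary real parameters that keep the iterates in $K$. For parameters in $[0,1]$ it gives, uniformly in $T$ and $x_0$,
$$\|x_n-Tx_n\|^2\le(1+o(1))\,\frac{\operatorname{dist}(x_0,\operatorname{Fix}(T))^2}{e\,c(1-c)\,n}$$
(Theorem 3.3). The constant is sharp. For $c=1/2$, no selection of parameters has a smaller one.
2. For a given $T$, Xu's rules converge strongly from all initial points if and only if some selection with values in an interval $[0,b]$, $b<1$, converges strongly to a fixed point from all initial points (Corollary 3.5).
3. If $\dim H=\infty$, there is a firmly nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=\{0\}$ for which every sequence (1.2) with $x_0\ne0$ and $\alpha_n\in\mathbb R$ stays away from $0$ (Theorem 4.1).

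For parameters in $[0,1]$, the general estimate is $\|v_n\|^2\le\operatorname{dist}(x_0,\operatorname{Fix}(T))^2/\sum_{k\le n}\alpha_k(1-\alpha_k)$ [5]; see [6] for little-$o$ versions. Under (D) this estimate loses a factor $e$. Exact bounds for certain constant parameters are due to Lieder [13] and, for $\alpha_n=1/2$, to Gu and Yang [9]. They do not apply to adaptively selected parameters. Other line searches are studied in [8, 12, 18].

Weak convergence without strong convergence was exhibited by Genel and Lindenstrauss [7], Baillon [1], Güler [10] and Hundal [11], and recently by Bauschke and Tung [3, 4]. These examples follow particular initial points, in continuous time or with restricted positive parameters. Negative steps are a real additional resource. They can repair divergent methods [17], and they can solve in two steps a problem on which all nonnegative selections fail (Remark 4.6). To rule them out we construct convex functions that cannot decrease in either direction along a search line.

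## 2. Some Properties of Mann Sequences

Throughout, $T:K\to K$ is nonexpansive and $\operatorname{Fix}(T)\neq\emptyset$. A *Mann sequence* is a sequence in $K$ satisfying (1.2) with real parameters $\alpha_n$. Given $x^*\in\operatorname{Fix}(T)$, put
$$a_n=\alpha_n(1-\alpha_n),\quad r_n=\|v_n\|^2,\quad d_n=\|x_n-x^*\|^2,\quad q_n=d_n-\|Tx_n-x^*\|^2\ge0 .$$

**Lemma 2.1.** *Every Mann sequence satisfies*
$$d_{n+1}=d_n-a_nr_n-\alpha_nq_n. \tag{2.1}$$
*If $\alpha_n\in[0,1]$, there are $w_n\in H$ with $\|w_n\|\le2\sqrt{r_n}$ and $\sigma_n\in[0,r_n]$ such that*
$$r_{n+1}=r_n-a_n\|w_n\|^2-\alpha_n\sigma_n, \tag{2.2}$$
$$q_{n+1}=q_n-2\alpha_nr_n-2\alpha_n\langle Tx_n-x^*,w_n\rangle+\alpha_n^2\sigma_n. \tag{2.3}$$

*Proof.* Identity (2.1) follows from $2\langle x_n-x^*,v_n\rangle=r_n+q_n$.

Let $w_n=(v_n-v_{n+1})/\alpha_n$, with $w_n=0$ if $\alpha_n=0$. Then $Tx_{n+1}=Tx_n-\alpha_n(v_n-w_n)$, so nonexpansiveness gives $\|v_n-w_n\|\le\|v_n\|$. Put $\sigma_n=r_n-\|v_n-w_n\|^2$. Expanding $\|v_n-\alpha_nw_n\|^2$ gives (2.2). Expanding
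$$q_{n+1}=\|x_n-x^*-\alpha_nv_n\|^2-\|Tx_n-x^*-\alpha_n(v_n-w_n)\|^2$$
gives (2.3). ∎

The next fact is the standard consequence of the demiclosedness principle and Opial's lemma [15].

**Lemma 2.2.** *If $v_n\to0$ and $\lim_n\|x_n-x^*\|$ exists for every $x^*\in\operatorname{Fix}(T)$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

Our benchmark for rates is the rotation used in [9].

**Proposition 2.3.** *Let $0<s\le4$, and let $T$ be a rotation of $\mathbb R^2$ with $\|x-Tx\|^2=s\|x\|^2$. Every Mann sequence satisfies $r_n=s\,d_0\prod_{k<n}(1-sa_k)$. In particular, for $n\geq1$ and $s=4/(n+1)$, every choice of real parameters gives*
$$r_n\ge\frac{4d_0}{e(n+1)}. \tag{2.4}$$

*Proof.* Use (2.1) with $q_k=0$ and $r_k=sd_k$. For (2.4), note that $a_k\le1/4$ and $(n/(n+1))^n\ge1/e$. ∎

## 3. Optimality of the Potential Optimization Method

Write $x(\alpha)=x-\alpha(x-Tx)$ and fix $\beta>0$. The potentials of [14, 19] are
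$$g_1^x(\alpha)=\|x(\alpha)-Tx(\alpha)\|^2-\beta\alpha^2\|x-Tx\|^2,$$
$$g_2^x(\alpha)=\|x(\alpha)-Tx(\alpha)\|^2-\beta\alpha(1-\alpha)\|x-Tx\|^2 .$$
Xu's rules are
$$\alpha_n\in\arg\min_{0\le\alpha\le c}g_1^{x_n}(\alpha)\qquad(0<c<1), \tag{3.1}$$
$$\alpha_n\in\arg\min_{0\le\alpha\le 1}g_2^{x_n}(\alpha). \tag{3.2}$$
The following lemma is essentially [19, Lemma 3.2].

**Lemma 3.1.** *Condition (D) holds if $\alpha_n\in[0,c]$ and $g_1^{x_n}(\alpha_n)\le g_1^{x_n}(c)$ for all $n$. It holds with $c=1/2$ if $\alpha_n\in\mathbb R$ and $g_2^{x_n}(\alpha_n)\le g_2^{x_n}(1/2)$ for all $n$. In particular, it holds for (3.1), for (3.2), and for $\alpha_n\equiv c$.*

*Proof.* By (2.2), the squared residual at $x_n(c)$ is at most $r_n$. In the first case use $c^2-\alpha_n^2\ge(c-\alpha_n)^2$. In the second use $\frac14-a_n=(\alpha_n-\frac12)^2$. ∎

In this section $C$ and $C_1$ denote positive constants depending only on $\beta$ and $c$. The value of $C$ may change from line to line.

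**Lemma 3.2.** *There is $s_0=s_0(\beta,c)\in(0,1]$ with the following property. Let a Mann sequence with parameters in $[0,1]$ satisfy (D). Let $0<s\le s_0$, and put $E_k=r_k+s(1-c)q_k$. If $r_k>0$ and $sd_k\le6r_k$, then*
$$E_{k+1}\le E_k-2sa_kr_k+s^2a_kd_k+Cs^{3/2}r_k. \tag{3.3}$$

*Proof.* We drop the index $k$. Put $\eta=\alpha-c$ and
$$G=r_k-r_{k+1}=a\|w\|^2+\alpha\sigma.$$
Then $a\|w\|\le\sqrt{aG}$, and (D) gives $|\eta|\sqrt r\le\sqrt{G/\beta}$. Since $(1-c)\alpha=a+\eta\alpha$ and $\|w\|\le2\sqrt r$, it follows that $\alpha\|w\|\le C\sqrt G$.

We have
$$E_{k+1}-E_k=-G+s(1-\alpha)(q_{k+1}-q_k)+s\eta(q_{k+1}-q_k).$$
By (2.3), the middle term is at most $-2sar+2s\sqrt{adG}+sG$. The last term is at most
$$2s|\eta|\big(r+\sqrt d\,\alpha\|w\|\big)\le Cs\sqrt{rG}+Cs\sqrt{d/r}\;G\le Cs^{3/2}r+C\sqrt s\,G .$$
Hence
$$E_{k+1}-E_k\le-2sar+\Big[2s\sqrt{adG}-(1-C_1\sqrt s)G\Big]+Cs^{3/2}r .$$
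Choose $s_0$ with $C_1\sqrt{s_0}\le1/2$. Maximizing over $G\ge0$ bounds the bracket by
$$\frac{s^2ad}{1-C_1\sqrt s}\le s^2ad\,(1+2C_1\sqrt s)\le s^2ad+3C_1s^{3/2}r. \qquad∎$$

**Theorem 3.3.** *Let $\{x_n\}$ be a Mann sequence satisfying (D).*

(i) *The sequence converges weakly to a fixed point of $T$. Moreover, $\sum_nr_n<\infty$ and $nr_n\to0$.*

(ii) *If all parameters lie in $[0,1]$, then for every $n\ge1$,*
$$\|x_n-Tx_n\|^2\le\left(1+C\sqrt{\frac{\log(en)}{n}}\right)\frac{\operatorname{dist}(x_0,\operatorname{Fix}(T))^2}{e\,c(1-c)\,n}. \tag{3.4}$$

*Proof.* (i) This is a safeguarding argument of the kind used in [18]. If some $r_n$ vanishes, the sequence is constant from that index on. As long as $r_n>0$, condition (D) forces $|\alpha_n|\le1+\beta^{-1/2}$.

Let $\rho=\frac12\min\{c,1-c\}$ and $B=\{n:|\alpha_n-c|>\rho\}$. The sequence $\{r_n\}$ is nonincreasing, and it shrinks by a fixed factor at each $n\in B$. Therefore
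$$\sum_{n\in B}\big(\sqrt{r_n}+\|x_{n+1}-x_n\|\big)\le C\sqrt{r_0}. \tag{3.5}$$
For $n\notin B$, (2.1) gives $d_{n+1}\le d_n-\rho^2r_n$. Together with (3.5), this shows that $\{\sqrt{d_n}\}$ converges. Consequently $\sum_{n\in B}|d_{n+1}-d_n|<\infty$, and so $\sum_{n\notin B}r_n<\infty$.

Thus $\sum_n r_n<\infty$, and monotonicity gives $nr_n\to0$. Lemma 2.2 gives weak convergence.

(ii) Let $x^*$ be the fixed point nearest to $x_0$. Put $\gamma=c(1-c)$ and $\tau_k=\sum_{j<k}a_j$. Since $r_n\le r_0\le4d_0$, it suffices to treat $n\ge n_0(\beta,c)$. We may also assume $r_n>d_0/(e\gamma n)$. Then (D) yields
$$\beta\sum_{k<n}(\alpha_k-c)^2\le\log(r_0/r_n)\le\log(en).$$
As $|a_k-\gamma|\le|\alpha_k-c|$, the Cauchy–Schwarz inequality gives
$$|\tau_n-\gamma n|\le\sqrt{n\log(en)/\beta}. \tag{3.6}$$

Put $s=1/\tau_n$. If $n_0$ is large, then $s\le2/(\gamma n)\le s_0$, and $sd_k\le2e\,r_n\le6r_k$ for all $k\le n$. So (3.3) holds for $k<n$. Define
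$$t_k=s\tau_k\in[0,1],\qquad L_k=(1-t_k)d_k+\tau_kE_k\qquad(0\le k\le n).$$
Using (3.3) and $d_{k+1}\le d_k-a_kr_k$, we compute
$$\begin{aligned}L_{k+1}-(1-sa_k)L_k&\le s^2a_k^2d_k+a_k\big[(1+t_k)E_k-(1+t_{k+1})r_k\big]+Cs^{3/2}\tau_{k+1}r_k\\&\le s^2a_kd_0+2s\alpha_kq_k+Cs^{3/2}\tau_{k+1}r_k .\end{aligned}$$
By (2.1), $\sum_k\alpha_kq_k\le d_0$ and $\tau_{k+1}r_k\le\sum_{j\le k}a_jr_j\le d_0$. Since $ns\le2/\gamma$, the right-hand sides sum over $k<n$ to at most $C\sqrt s\,d_0$.

Finally, $L_0=d_0$, each factor $1-sa_k$ lies in $[0,1]$, and $\prod_{k<n}(1-sa_k)\le e^{-s\tau_n}=1/e$. Hence
$$\tau_nr_n\le L_n\le(1/e+C\sqrt s)\,d_0 .$$
Combining this with (3.6) proves (3.4). ∎

For rule (3.2), the bound (3.4) is $(1+o(1))\,4d_0/(en)$. By (2.4), no selection has a better worst-case constant, even if it knows $T$ and uses arbitrary real parameters.

The constant is also sharp for rule (3.1), for all $\beta$ and $c$. Take the rotation of Proposition 2.3 with $s=1/(\gamma(n+1))\le\min\{\beta,4\}$. The potential is a positive multiple of $1-s\alpha+(s-\beta)\alpha^2$, which is strictly decreasing on $[0,c]$. Thus $\alpha_k\equiv c$ and $r_n\ge d_0/(e\gamma(n+1))$.

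We next compare selections for one fixed mapping. The idea of restarting one process from a late point of another comes from the theory of almost-orbits; see [16]. Here the step sizes need not be square summable.

**Theorem 3.4.** *Let $\{x_n\}$ be a Mann sequence with parameters in $[0,1]$ that satisfies (D). Let $\{y_m\}$ be any Mann sequence with $y_0=x_N$ and real parameters $\alpha'_m$. For every $b\in(0,1)$,*
$$\lim_n\operatorname{dist}(x_n,\operatorname{Fix}(T))\le\inf_m\operatorname{dist}(y_m,\operatorname{Fix}(T))+3\Big(\frac{\sum_{n\ge N}r_n}{1-b}\Big)^{1/2}+J,$$
*where $J=\sum_{m:\,\alpha_m'\notin[0,b]}\|y_{m+1}-y_m\|$.*

*Proof.* We may take $N=0$. If $\sum\alpha_n<\infty$, then $\{x_n\}$ converges strongly, its limit is a fixed point by Theorem 3.3, and there is nothing to prove.

Otherwise let $t_n=\sum_{k<n}\alpha_k$. For $t_n\le t<t_{n+1}$, put $n(t)=n$ and $X(t)=x_n-(t-t_n)v_n$. Let $\ell_m=\alpha'_m$ if $\alpha'_m\in[0,b]$, and $\ell_m=0$ otherwise. Set
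$$s_m=\sum_{j<m}\ell_j,\qquad D_m=X(s_m)-y_m,\qquad R_m=\|v_{n(s_m)}\|.$$

Suppose $\ell_m>0$. For $s_m\le t<s_{m+1}$, let $\Delta(t)=v_{n(t)}-(y_m-Ty_m)$. Nonexpansiveness gives
$$2\langle x_{n(t)}-y_m,\Delta(t)\rangle\ge\|\Delta(t)\|^2.$$
Also $\|x_{n(t)}-X(s_m)\|\le R_m$, because $|t_{n(t)}-s_m|\le1$ and $\{\|v_n\|\}$ is nonincreasing. Since $D_{m+1}=D_m-\int_{s_m}^{s_{m+1}}\Delta(t)\,dt$, we get
$$\|D_{m+1}\|^2-\|D_m\|^2\le\int_{s_m}^{s_{m+1}}\big(2R_m\|\Delta\|-(1-b)\|\Delta\|^2\big)\,dt\le\frac{\ell_mR_m^2}{1-b}.$$
If $\ell_m=0$, then $\|D_{m+1}\|\le\|D_m\|+\|y_{m+1}-y_m\|$.

For each $n$, the numbers $\ell_m$ with $n(s_m)=n$ have sum at most $2$. As $D_0=0$, it follows that
$$\|D_m\|\le J+\Big(\frac{2\sum_nr_n}{1-b}\Big)^{1/2}\qquad\text{for all }m.$$
To conclude, note that $\|x_{n(s_m)}-X(s_m)\|\le\sqrt{r_0}$ and that $\operatorname{dist}(x_n,\operatorname{Fix}(T))$ is nonincreasing. ∎

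**Corollary 3.5.** *For a given $T$, the following are equivalent.*

(a) *There is $b<1$ such that, from every point of $K$, some Mann sequence with parameters in $[0,b]$ converges strongly to a fixed point.*

(b) *There are $\beta,c$ such that, from every point of $K$, some Mann sequence with parameters in $[0,1]$ satisfying (D) converges strongly.*

(c) *Every Mann sequence with parameters in $[0,1]$ that satisfies (D) for some $\beta,c$ converges strongly.*

*Proof.* The choice $\alpha_n\equiv1/2$ shows that (c) implies (a) and (b).

Conversely, let $\{x_n\}$ be as in (c). Apply Theorem 3.4 to the sequence from $x_N$ provided by (a) or (b). Under (a), $J=0$. Under (b), take $b=(1+c)/2$; then $J\le C\sqrt{r_N}$ by (3.5). Letting $N\to\infty$ gives $\operatorname{dist}(x_n,\operatorname{Fix}(T))\to0$. By (2.1), $\|x_{n+k}-x_n\|\le2\operatorname{dist}(x_n,\operatorname{Fix}(T))$, so $\{x_n\}$ is Cauchy. ∎

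Thus, for every $T$, rules (3.1) and (3.2) converge strongly from all initial points exactly when $\alpha_n\equiv1/2$ does.

## 4. A Mapping for Which Every Selection Fails

**Theorem 4.1.** *Let $\dim H=\infty$ and $0<\varepsilon<1$. There is a differentiable convex function $\Phi:H\to\mathbb R$ such that $T=I-\nabla\Phi$ is firmly nonexpansive, $\operatorname{Fix}(T)=\{0\}$, and the following hold.*

(i) *For every $x_0\ne0$ there is $\delta(x_0)>0$ such that every Mann sequence from $x_0$, with arbitrary real parameters, satisfies $\|x_n\|\ge\delta(x_0)$ for all $n$.*

(ii) *There is a unit vector $u$ such that every Mann sequence satisfies $\|x_n\|\ge(1-\varepsilon)\langle x_0,u\rangle$ for all $n$.*

From Baillon [1] we take the idea of linking homogeneous convex functions of two variables with rapidly decreasing weights. We pair each such function with a convex companion whose gradient is orthogonal to its own. We then link the pairs in a way that preserves this orthogonality.

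Write $b^\pm=\max\{\pm b,0\}$. For $\mu>0$, $a\ge0$ and $b\in\mathbb R$, define
$$F_\mu(a,b)=\max_{0\le\varphi\le\pi/2}e^{-\varphi/\mu}(a\sin\varphi-b\cos\varphi),$$
$$G_\mu(a,b)=\max_{0\le\varphi\le\pi/2}e^{\mu(\varphi-\pi/2)}(a\cos\varphi+b\sin\varphi).$$
Both functions are convex, positively homogeneous, $1$-Lipschitz, and nondecreasing in $a$. Put $m(\mu)=e^{-\pi/(2\mu)}$ and $L(\mu)=1+\min\{1,1/\mu\}$.

**Lemma 4.2.**

(i) *For $(a,b)\neq0$, both maxima are attained at the same unique angle $\varphi=\varphi_\mu(a,b)$. It equals $0$ if $b\le-\mu a$, and $\pi/2$ if $a\le\mu b$. For $a>0$, $\nabla F_\mu(a,b)$ is orthogonal to $(\cos\varphi,\sin\varphi)$.*

(ii) *We have*
$$\max\{m(\mu)a,\,b^-\}\le F_\mu(a,b)\le\sqrt{a^2+(b^-)^2},$$
$$e^{-\pi\mu/2}\sqrt{a^2+(b^+)^2}\le G_\mu(a,b)\le\sqrt{a^2+(b^+)^2}.$$

(iii) *The function $L(\mu)(a^2+b^2)-F_\mu(a,b)^2$ is convex, and nondecreasing in $a\ge0$.*

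*Proof.* (i) Write $(a,b)=r(\cos\omega,\sin\omega)$ with $|\omega|\le\pi/2$, and let $\delta=\arctan\mu$. The $\varphi$-derivatives of both maximands are positive multiples of $\sin(\omega+\delta-\varphi)$, and $|\omega+\delta-\varphi|<\pi$. So the unique maximizer is the point of $[0,\pi/2]$ nearest to $\omega+\delta$. Uniqueness gives $\nabla F_\mu=e^{-\varphi/\mu}(\sin\varphi,-\cos\varphi)$ for $a>0$.

(ii) The upper bounds follow from the Cauchy–Schwarz inequality. For the lower bound on $F_\mu$, test $\varphi=0$ and $\varphi=\pi/2$. For $G_\mu$, test $\varphi=\omega^+$.

(iii) The function $\frac12F_\mu(|a|,b)^2$ is $C^1$ on $\mathbb R^2$, by (i) and homogeneity. It equals $b^2/2$ on a sector around the negative $b$-axis, and $m(\mu)^2a^2/2$ on a sector around the positive $b$-axis. On the remaining sector in $a\ge0$ it equals $\frac12r^2e^{-2(\omega+\delta)/\mu}\sin^2\delta$, with $\omega+\delta\ge0$. There its Hessian in the polar frame is
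$$e^{-2(\omega+\delta)/\mu}\begin{pmatrix}\sin^2\delta&-\sin\delta\cos\delta\\-\sin\delta\cos\delta&1+\cos^2\delta\end{pmatrix}.$$
The eigenvalues are at most $1+\cos\delta\le L(\mu)$. Hence $L(\mu)(a^2+b^2)-F_\mu(|a|,b)^2$ is $C^1$ and convex on each sector, and therefore convex. Being even in $a$, it is nondecreasing for $a\ge0$. ∎

We set $\varphi_\mu(0,0)=0$.

We also need a smooth substitute for the maximum. For $0<\theta<1$ and $a,b\ge0$, define $S_\theta(a,b)\geq0$ by
$$\tfrac12S_\theta(a,b)^2=\max_{p,q\ge0}\big[pa+qb-\tfrac12(p^2+2\theta pq+q^2)\big].$$
Then $S_\theta$ is convex, positively homogeneous, nondecreasing in both variables, and at least $\max\{a,b\}$. Moreover,
$$S_\theta(a,b)=a\ \text{ if }b\le\theta a,\qquad S_\theta(a,b)=b\ \text{ if }a\le\theta b. \tag{4.1}$$
The maximizer $(p,q)$ is the gradient of $\frac12S_\theta^2$, and it satisfies $p\le a$, $q\le b$. So $S_\theta$ is $1$-Lipschitz in each variable, and $(a^2+b^2)/(1-\theta)-S_\theta^2$ is nondecreasing in each variable. The latter function is convex because the penalty is $(1-\theta)$-strongly convex.

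For a continuous quadratic form $Q\ge0$, write $A\prec Q$ if $A$ is nonnegative and convex and $Q-A^2$ is convex. If $A$ is positively homogeneous, this implies $A^2\le Q$. Let $A\prec Q$ and $B\prec Q'$, and let $\ell$ be a continuous linear functional. The convexity and monotonicity properties above give
$$\ell^\pm\prec\ell^2,\qquad F_\mu(A,\ell)\prec L(\mu)(Q+\ell^2),\qquad S_\theta(A,B)\prec\frac{Q+Q'}{1-\theta}. \tag{4.2}$$
For instance, $L(\mu)(Q+\ell^2)-F_\mu(A,\ell)^2$ is the sum of the convex functions $L(\mu)(Q-A^2)$ and $L(\mu)(A^2+\ell^2)-F_\mu(A,\ell)^2$.

**The construction.** Let $\mathcal I=\{(k,i):k,i\ge1\}$, well ordered lexicographically. We call $k$ the *row* of $(k,i)$. We work in $H=\ell^2(\mathcal I)$, with basis $\{\mathbf e_j\}$ and coordinates $x(j)$.

Choose a bijection $j\mapsto j'$ from $\mathcal I$ onto $\{(k,1):k\ge2\}$ such that $j'$ lies in a later row than $j$. Enumerating $\mathcal I$ by diagonals provides one. Let $\nu(k)$ be the index with $\nu(k)'=(k,1)$. Put
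$$\theta_k=2^{-k},\qquad \mu_{(k,1)}=\varepsilon2^{-k}\ \ (k\ge2),\qquad\mu_{(k,i)}=2^{k+i}\ \ (i\ge2).$$
We write $F_j,G_j,m_j$ for $F_{\mu_j},G_{\mu_j},m(\mu_j)$. Define weights by $w_{(1,1)}=\rho_1=1$ and
$$w_{(k,1)}=\frac{\theta_k\mu_{(k,1)}\rho_{k-1}}{2k},\quad\rho_k=w_{(k,1)}m_{(k,1)}\quad(k\ge2),\qquad w_{(k,i)}=\frac{w_{(k,i-1)}}{m_{(k,i)}}\quad(i\ge2). \tag{4.3}$$

Now define functions $A_j$, one *stage* for each $j\in\mathcal I$:
$$\begin{aligned}
A_{(1,1)}(x)&=x(1,1)^-,\\
A_{(k,i)}(x)&=m_{(k,i)}^{-1}\,F_{(k,i)}\big(A_{(k,i-1)}(x),\,w_{(k,i-1)}x(k,i)\big)&&(i\ge2),\\
A_{(k,1)}(x)&=S_{\theta_k}\big(A_{k-1}(x),B_k(x)\big)&&(k\ge2),
\end{aligned}$$
where
$$A_k=\lim_{i\to\infty}A_{(k,i)},\qquad B_k(x)=w_{(k,1)}F_{(k,1)}\big(x(\nu(k))^+,\,x(k,1)\big).$$
The functions $A_j$ are positively homogeneous and nondecreasing in $j$. Let $A=\lim_kA_k$, and put
$$M=\prod_{k\ge2}(1-\theta_k)^{-1}\prod_{k\ge1,\ i\ge2}(1+2^{-k-i})\,m_{(k,i)}^{-2}<\infty,\qquad\Phi=\frac{A^2}{8M^3}.$$
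For $\iota\in\mathcal I$, let $H_\iota=\{x:x(j)=0\text{ for all }j<\iota\}$.

**Lemma 4.3.** *The function $\Phi$ is convex and Fréchet differentiable, $\nabla\Phi$ is firmly nonexpansive, and $0$ is the only minimizer of $\Phi$. Moreover, $\nabla\Phi(H_\iota)\subset H_\iota$ for every $\iota$.*

*Proof.* Apply (4.2) stage by stage. We have $w_j\le M$ and $w_{(k,1)}\le1$. The coordinate $x(j)$ enters only at the stages $j$ and $j'$. Each time it adds at most $2M^2x(j)^2$ to the quadratic form, and all further factors have product at most $M$.

By induction, each $A_j$ is dominated, in the sense of $\prec$, by a diagonal form with coefficients at most $4M^3$. These forms increase with $j$, and convexity passes to pointwise limits. Thus all the limits above are finite, and $A\prec4M^3\|\cdot\|^2$.

So $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex and continuous. By the Baillon–Haddad theorem in the form [2, Theorem 2.1], such a function $\Phi$ is Fréchet differentiable with firmly nonexpansive gradient.

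The sequence $\{\rho_k\}$ decreases, and $w_j\ge\rho_k$ in row $k$. Lemma 4.2(ii) therefore gives
$$\begin{aligned}A_k(x)&\ge\rho_k\,x(j)^-&&\text{if $j$ lies in the first $k$ rows},\\ A_k(x)&\ge\rho_k\,x(j)^+&&\text{if $j'$ lies in the first $k$ rows}.\end{aligned} \tag{4.4}$$
Hence $\Phi(x)>0=\Phi(0)$ for $x\neq0$.

Let $x\in H_\iota$ and $y\perp H_\iota$. For $j<\iota$ we have $A_j(x)=0\le A_j(x+y)$. Every stage is nondecreasing in the value it inherits, and $B_k$ is nondecreasing in $x(\nu(k))^+$. So $A_j(x)\le A_j(x+y)$ for all $j$. Thus $x$ minimizes $\Phi$ on $x+H_\iota^\perp$, which means that $\nabla\Phi(x)\in H_\iota$. ∎

**The companion functions.** Fix $\iota\in\mathcal I$ and a sign $\chi\in\{1,-1\}$. Put $j_0=\iota$. Let $j_1=\iota'$ if $\chi=1$, and let $j_1$ be the index following $\iota$ in its row if $\chi=-1$. For $l\ge1$, let $j_{l+1}=j_l'$. The rows of $j_1,j_2,\dots$ increase strictly, so the row of $j_l$ is at least $l$. Define
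$$h_0(x)=(\chi\,x(\iota))^+,\qquad h_l(x)=G_{j_l}\big(h_{l-1}(x),x(j_l)\big),\qquad h=\limsup_{l\to\infty}h_l .$$
By Lemma 4.2(ii),
$$\kappa\,h_0(x)\le h(x)\le\|x\|,\qquad\kappa=\exp\Big(-\frac\pi2\sum_{l\ge1}\mu_{j_l}\Big)>0. \tag{4.5}$$
If $\chi=1$, then $\kappa\ge e^{-\pi\varepsilon/4}\ge1-\varepsilon$.

**Lemma 4.4.** *For all $x\in H_\iota$ and all $\alpha\in\mathbb R$, we have $h(x-\alpha\nabla\Phi(x))\ge h(x)$.*

*Proof.* Fix $x\in H_\iota$. Let $z_0=\chi\mathbf e_\iota$ if $h_0(x)>0$, and $z_0=0$ otherwise. For $l\ge1$, put
$$\varphi_l=\varphi_{\mu_{j_l}}\big(h_{l-1}(x),x(j_l)\big),\qquad z_l=e^{\mu_{j_l}(\varphi_l-\pi/2)}\big(\cos\varphi_l\;z_{l-1}+\sin\varphi_l\;\mathbf e_{j_l}\big).$$
By induction, $z_l$ is supported on $\{j_0,\dots,j_l\}$, $\|z_l\|\le1$, and $z_l=0$ whenever $h_l(x)=0$. Also by induction,
$$\langle z_l,x\rangle=h_l(x),\qquad\langle z_l,y\rangle\le h_l(y)\quad(y\in H).$$
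Hence $h_l(x-\alpha\nabla\Phi(x))\ge h_l(x)-\alpha\langle z_l,\nabla\Phi(x)\rangle$. It suffices to prove that
$$\langle z_N,\nabla\Phi(x)\rangle\to0\qquad(N\to\infty). \tag{4.6}$$

Fix $N\ge1$. Call a function $\Psi$ *stationary* if $\Psi(x+tz_N)=\Psi(x)+o(t)$ as $t\to0$. A Lipschitz function of finitely many stationary functions is stationary. For $1\le l\le N$, define
$$p_1=h_0,\qquad p_l(y)=y(j_{l-1})^+\ \ (l\ge2),\qquad\Psi_l(y)=F_{j_l}\big(p_l(y),y(j_l)\big).$$

*Step 1. The function $\Psi_l$ is stationary in each of the following cases:*

(a) $p_l(x)=h_{l-1}(x)>0$ and $z_{l-1}=\nabla p_l(x)$;

(b) $p_l(x)=h_{l-1}(x)=0$;

(c) $x(j_l)<-\mu_{j_l}\max\{p_l(x),h_{l-1}(x)\}$.

On the coordinates $j_0,\dots,j_l$, the vector $z_N$ is a multiple of $z_l$.

In case (a), the pair $(p_l(y),y(j_l))$ moves with velocity parallel to $(\cos\varphi_l,\sin\varphi_l)$ as $y=x+tz_N$ passes through $x$. Lemma 4.2(i) applies.

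In case (b), $z_{l-1}=0$. So $p_l$ vanishes on this line, and $\Psi_l(y)=y(j_l)^-$ there. This is constant for small $t$, because $z_N(j_l)=0$ unless $x(j_l)>0$.

In case (c), $\varphi_l=0$, so $z_N(j_l)=0$, while $\Psi_l(y)=-y(j_l)$ near $x$.

For $l=1$, either (a) or (b) always holds.

*Step 2. Let $2\le l\le N$ and $j_l=(k,1)$. If $B_k(x)\ge\theta_kA_{k-1}(x)$, then one of* (a)–(c) *holds.*

Put $R=\sqrt{p_l(x)^2+(x(j_l)^-)^2}$ and $\mu=\mu_{j_l}$. Then $B_k(x)\le w_{(k,1)}R$ and $\mu\le\min\{1,\mu_{j_{l-1}}\}$. The indices $j_0,\dots,j_{l-1}$ lie in the first $k-1$ rows, and $l\le k$. By Lemma 4.2(ii), (4.4) and (4.3),
$$h_{l-2}(x)\le h_0(x)+\sum_{i=1}^{l-2}x(j_i)^+\le\frac{kA_{k-1}(x)}{\rho_{k-1}}\le\frac{k\,w_{(k,1)}R}{\theta_k\rho_{k-1}}=\frac{\mu R}2 .$$
We also have $h_{l-1}(x)^2\le h_{l-2}(x)^2+p_l(x)^2$. There are three possibilities.

- If $R=0$, then (b) holds.
- If $p_l(x)\ge R/2>0$, then $h_{l-2}(x)\le\mu_{j_{l-1}}x(j_{l-1})$. Hence $\varphi_{l-1}=\pi/2$ and $z_{l-1}=\mathbf e_{j_{l-1}}$, so (a) holds.
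- If $p_l(x)<R/2$, then $x(j_l)<-\sqrt3R/2$ and $h_{l-1}(x)\le R/\sqrt2$, so (c) holds.

*Step 3. The functions $A_{j_1},\dots,A_{j_N}$ are stationary.*

The line $x+\mathbb Rz_N$ lies in $H_\iota$. On $H_\iota$ all stages before $\iota$ vanish, and $A_\iota(y)=w_\iota\,y(\iota)^-$. The function $(\chi\,y(\iota))^-$ is constant on the line for small $t$, since $z_N(\iota)=0$ unless $\chi\,x(\iota)>0$.

If $\chi=1$, this shows that $A_{j_0}$ is stationary. If $\chi=-1$, it shows that the input $y(\iota)^+$ of stage $\iota'$ is constant for small $t$. In that case $A_{j_1}=w_{j_1}\Psi_1$ on $H_\iota$, and this is stationary by Step 1. This starts the induction in both cases.

The coordinate inputs of all stages other than $j_0,\dots,j_{N+1}$ are constant on one interval around $t=0$. Each stage is Lipschitz in the value it inherits, and the product of all these Lipschitz constants is at most $M$. Therefore, if $A_{j_{l-1}}$ is stationary and $j_l=(k,1)$, then $A_{k-1}$ is stationary.

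Now let $l\le N$. If $B_k(x)<\theta_kA_{k-1}(x)$, then $A_{j_l}=A_{k-1}$ near $x$, by (4.1). Otherwise $B_k=w_{j_l}\Psi_l$ is stationary by Steps 1 and 2. In both cases $A_{j_l}$ is stationary.

*Step 4. Proof of* (4.6).

At the stage $j_{N+1}=(k,1)$, the inherited function $A_{k-1}$ is stationary, and $B_k$ changes by at most $w_{j_{N+1}}|t|$. Consequently
$$|A(x+tz_N)-A(x)|\le Mw_{j_{N+1}}|t|+o(t).$$
Hence $|\langle z_N,\nabla\Phi(x)\rangle|\le A(x)\,w_{j_{N+1}}$, which tends to $0$ by (4.3). ∎

*Proof of Theorem 4.1.* First let $H=\ell^2(\mathcal I)$. By Lemma 4.3, $T=I-\nabla\Phi$ is firmly nonexpansive and $\operatorname{Fix}(T)=\{0\}$.

Given $x_0\ne0$, let $\iota$ be the first index with $x_0(\iota)\neq0$, and let $\chi$ be the sign of $x_0(\iota)$. By Lemma 4.3, every Mann sequence from $x_0$ stays in $H_\iota$. Lemma 4.4 and (4.5) give
$$\|x_n\|\ge h(x_n)\ge h(x_0)\ge\kappa\,|x_0(\iota)|>0 .$$
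This proves (i). For (ii), take $\iota=(1,1)$, so that $H_\iota=H$, and take $\chi=1$ and $u=\mathbf e_{(1,1)}$.

Any infinite-dimensional Hilbert space is an orthogonal sum of copies of $\ell^2(\mathcal I)$. Summing $\Phi$ over the copies gives the general case, since each component of a Mann sequence is then a Mann sequence. ∎

**Remark 4.5.** No nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=\{0\}$ allows $\delta(x_0)$ to be a fixed positive multiple of $\|x_0\|$. Indeed, $\frac34I+\frac14T$ is onto by the contraction principle. So the iteration with $\alpha_n\equiv1/4$ can be run backwards from any $x\ne0$. By (2.1) and (2.2), the norms of the backward iterates tend to infinity.

**Remark 4.6.** Failure of all nonnegative selections does not imply failure of all real ones. Let $u=\mathbf e_{(1,1)}$, $S=S_{1/2}$ and $\xi_0=2A(u)+2$. On $\ell^2(\mathcal I)\times\mathbb R$, put
$$\tilde A(x,\xi)=S\Big(S\big(A(x),(\xi-\langle x,u\rangle)^+\big),\ 3(\xi_0+1)(\xi-\xi_0)^+\Big).$$
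By (4.2), a small positive multiple $\tilde\Phi$ of $\tilde A^2$ has firmly nonexpansive gradient. Its minimizers are the points $(0,\xi)$ with $\xi\le0$.

By (4.1), $\nabla\tilde\Phi$ is a positive multiple of $(-u,1)$ at $(u,\xi_0)$, and of $(0,1)$ at $(0,\xi_0+1)$. So one negative step and one positive step lead from $(u,\xi_0)$ to the minimizer $(0,0)$.

On the other hand, for $x\ne0$ the first component of $\nabla\tilde\Phi$ has the form $c_1\nabla\Phi(x)-c_2u$ with $c_2\ge0$. The function $h$ used for Theorem 4.1(ii) is nondecreasing in the direction $u$. By Lemma 4.4, every nonnegative selection from $(u,\xi_0)$ therefore keeps $\|x_n\|\ge1-\varepsilon$.

## 5. An Application to VIP

Suppose that $f$ is $\nu$-inverse strongly monotone for some $\nu>0$, that is,
$$\langle f(x)-f(y),x-y\rangle\ge\nu\|f(x)-f(y)\|^2,\qquad x,y\in K.$$
Then $T_\lambda=P_K(I-\lambda f)$ is nonexpansive for $0<\lambda<2\nu$ [19, Section 4]. The following result strengthens [19, Theorem 4.1].

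**Theorem 5.1.** (i) *Assume that the solution set $\Omega$ of (1.1) is nonempty and that $0<\lambda<2\nu$. Apply (1.2) to $T_\lambda$ with rule (3.2). Then $\{x_n\}$ converges weakly to a point of $\Omega$, and*
$$\|x_n-P_K(x_n-\lambda f(x_n))\|\le(1+o(1))\,\frac{2\operatorname{dist}(x_0,\Omega)}{\sqrt{en}},$$
*where the term $o(1)$ depends only on $n$ and $\beta$.*

(ii) *If $\dim H=\infty$ and $K=H$, there is a $1$-inverse strongly monotone $f$ for which $\Omega=\{0\}$ and the following holds. For all $x_0\neq0$, $\lambda_n>0$ and $\alpha_n\in\mathbb R$, the sequence $x_{n+1}=x_n-\alpha_n(x_n-T_{\lambda_n}x_n)$ satisfies $\inf_n\|x_n\|>0$.*

*Proof.* Part (i) follows from Lemma 3.1 and Theorem 3.3. For (ii), take $f=\nabla\Phi$. Then $x_{n+1}=x_n-\alpha_n\lambda_n\nabla\Phi(x_n)$, and Theorem 4.1 applies. ∎
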